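# Optimism Without Feedback in Decentralized Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conflict-avoiding UCB algorithm (CA-UCB) of Liu, Ruan, Mania and Jordan. Its regret guarantee is polynomial in the number of players $N$ when all arms share a ranking, and exponential otherwise. This gap has been attributed to the slow convergence of matching dynamics under known preferences. We show that learning creates a separate exponential barrier. We construct markets in which informed players reach the unique stable matching in $N/(1-\lambda)$ expected rounds, where $\lambda$ is the delay probability, while CA-UCB has regret $\lambda^{-\Omega(N)}\log(T)/\Delta^2$. These markets can be chosen $\alpha$-reducible, or with all arms but one sharing a ranking. A matching upper bound shows that on $\alpha$-reducible markets the worst-case coefficient of $\log(T)/\Delta^2$ is $\lambda^{-\Theta(N)}$, up to factors polynomial in $N$ and $1/(1-\lambda)$. Polynomial regret therefore requires $1-\lambda=O(\log N/N)$, and $\lambda=1-1/N$ achieves it.

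## 1 Introduction

This paper concerns a basic question about decentralized markets: *if the participants would settle quickly when they know their preferences, do they also settle quickly when they must learn them?*

Liu et al. (2021) introduced CA-UCB for markets in which players learn their preferences over arms from bandit feedback. In each round a player repeats its last action with probability $\lambda$. Otherwise it attempts the most promising arm that it could have won in the previous round. When the arms share a ranking, their regret bound is polynomial in the size of the market. For arbitrary rankings it is exponential in $N^4$.

Liu et al. trace the exponential factor to the corresponding dynamics under known preferences, which can be exponentially slow (Ackermann et al., 2011). They suggest restricting the preferences to remove it. The natural candidates are the classes in which informed players converge quickly, such as $\alpha$-reducible markets and markets satisfying the sequential preference condition (SPC). We determine how far the guarantee can be improved on these classes.

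**Theorem 1 (Informal main results).** *Let $\Delta$ be the minimum reward gap in a market with $N$ players and $L$ arms. In every SPC market, the stable regret of CA-UCB satisfies*

$$R(T)=O\left(\frac{N^2L}{(1-\lambda)\lambda^{N-1}}\cdot\frac{\log T}{\Delta^2}\right).\tag{Corollary 4}$$

*Whenever $\lambda^{-N}$ exceeds a fixed polynomial in $N$, there are SPC markets with Bernoulli rewards in which, for all large $T$,*

$$R(T)\ge\lambda^{-\Omega(N)}\,\frac{\log T}{\Delta^2}.\tag{Theorem 7}$$

*One such market is $\alpha$-reducible. In another, all arms but one share a ranking.*

The cause is that a player who loses a conflict receives no sample, so its optimism is not corrected. In our markets a group of players overestimates a single arm. Whenever that arm falls vacant they attempt it and lose to players who truly want it. Their brief absence from their own arms starts a chain of moves that vacates the arm again. This cycle repeats exponentially many times before any of them gets a sample.

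Section 2 gives the model and Section 3 recalls the algorithm. Section 4 proves the upper bounds, and Section 5 proves the lower bound, which is our main result. Section 6 reviews related work and Section 7 discusses the consequences.

## 2 Problem Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_L$, with $N\le L$. Each arm has a strict ranking of the players, which the players know. In each round every player *attempts* an arm. The highest-ranked player attempting an arm *pulls* it and receives an independent reward in $[0,1]$, with a distribution depending on the player and the arm. The others lose the conflict and receive zero. All players observe who pulled each arm.

Players prefer arms with larger means. We write $\Delta>0$ for the smallest difference between two means of the same player.

A *configuration* lists the attempted arms. A round is *stable* if its configuration is a stable matching, and $U(T)$ is the expected number of unstable rounds up to $T$. The stable regret $R_i(T)$ is $T$ times the mean of $p_i$'s worst stable partner, minus $p_i$'s expected total reward. Thus $R_i(T)\le U(T)$.

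We consider three classes of markets.

- The players are *globally ranked* if all arms have the same ranking.
- A market is *$\alpha$-reducible* if every nonempty set of players and nonempty set of arms contain a player and an arm that are each other's first choice within these sets (Alcalde, 1994; Clark, 2006).
- A market satisfies *SPC* if it can be indexed so that, for all $j>i$, player $p_i$ prefers $a_i$ to $a_j$ and arm $a_i$ prefers $p_i$ to $p_j$ (Eeckhout, 2000).

Each class is contained in the next. Under SPC the pairs $(p_i,a_i)$ form the unique stable matching.

## 3 Algorithm: CA-UCB and Its Informed Counterpart

Fix $\lambda\in(0,1)$, and write $q=1-\lambda$ and $\psi(t)=\sqrt{\tfrac32\log t}$. If a player has pulled an arm $j$ times before round $t$, with average reward $\hat\mu(j)$, its *index* for the arm is $\hat\mu(j)+\psi(t)/\sqrt j$. The index is infinite if $j=0$. An arm is *plausible* for a player unless, in the previous round, it was pulled by someone it ranks higher.

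Under CA-UCB, players attempt random arms in round 1. In each later round, each player independently *delays* with probability $\lambda$ and repeats its last attempt. Otherwise it *updates* and attempts the plausible arm of largest index, with ties broken by any fixed rule.

The *informed dynamics* is the same process with true means in place of indices. It is a Markov chain on configurations, and stable configurations are absorbing. Let $H$ be its expected time to reach a stable configuration from the worst start.

We draw the sequence of rewards of every player–arm pair in advance, independently of the delay coins. Round $t$ is *deviant* if $|\hat\mu(j)-\mu|>\psi(t)/\sqrt j$ for some pair with mean $\mu$ and some $1\le j<t$. A *$\gamma$-mistake* is an update that selects an arm whose mean is at least $\gamma$ below that of another plausible arm. A *mistake* is a $\Delta$-mistake.

The next lemma combines the usual UCB count with an observation of Liu et al. (2021, Section 5). Its proof is in Appendix A.

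**Lemma 2 (Counting mistakes).**

*(a) The expected number of deviant rounds is at most $2NL$.*

*(b) In non-deviant rounds up to $T$, at most $NL(6\log T/\gamma^2+1)$ $\gamma$-mistakes result in a pull.*

*(c) The expected number of all mistakes in non-deviant rounds up to $T$ is at most $\lambda^{1-N}NL(6\log T/\Delta^2+1)$.*

## 4 Markets with Fast Informed Dynamics

We first bound the cost of learning in terms of $H$.

**Theorem 3 (Reduction to the informed dynamics).** *For $T\ge2$,*

$$U(T)\le16\,H\,NL\,\lambda^{1-N}\,\frac{\log T}{\Delta^2}.$$

*Proof.* Assume $H<\infty$. Let $h(\omega)\in[0,H]$ be the expected time for the informed dynamics to become stable from configuration $\omega$. Let $\omega_t$ be the configuration of CA-UCB in round $t$. Unless a mistake is made, a round of CA-UCB agrees with an informed round that uses the same coins. Hence

$$\mathbb E[h(\omega_t)-h(\omega_{t-1})]\le-\mathbb P(\omega_{t-1}\text{ is unstable})+H\,\mathbb P(\text{a mistake is made in round }t).$$

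Summing over $2\le t\le T+1$ and applying Lemma 2 gives

$$U(T)\le H\left(1+2NL+\lambda^{1-N}NL\left(6\log(T+1)/\Delta^2+1\right)\right),$$

which implies the claim. ∎

**Corollary 4 (SPC markets).** *Under SPC, $H\le N/q$, and so $U(T)\le16N^2L\log T/(q\lambda^{N-1}\Delta^2)$.*

*Proof.* Suppose that informed players $p_1,\dots,p_{i-1}$ have settled permanently on $a_1,\dots,a_{i-1}$. Then $a_i$ is the best plausible arm for $p_i$, who settles there at its next update. Each of these $N$ waits has mean at most $1/q$. ∎

The factor $\lambda^{1-N}$ can be avoided when few players can defeat a mistaken attempt. The next lemma makes this precise, using the rank order as Liu et al. (2021, Section 4) do. We also need it for the lower bound.

**Lemma 5 (Ordered recovery).** *Divide each player's arms into regular and stray arms, and let $\gamma\in(0,1]$ and $\kappa\ge0$. Suppose the following hold whenever $p_1,\dots,p_{i-1}$ attempted regular arms in the previous round and $a$ is a plausible stray arm of $p_i$.*

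1. *Selecting $a$ is a $\gamma$-mistake for $p_i$.*
2. *Among the players that $a$ ranks above $p_i$, at most $\kappa$ have $a$ as a regular arm, and the others belong to $\{p_1,\dots,p_{i-1}\}$.*

*Then, for $T\ge2$, the expected number of rounds up to $T$ with a stray attempt is at most $16N^2L\log T/(q^2\lambda^\kappa\gamma^2)$.*

*Proof.* Let $f(t)$ be the least $i$ such that $p_i$ attempts a stray arm in round $t$, or $N+1$ if there is none. Call round $t$ *risky* if some $p_i$ with $i\le f(t-1)$ would select a stray arm on updating. In any other round $f$ does not decrease, and it increases if $p_{f(t-1)}$ exists and updates. Therefore

$$\mathbb E[f(t)-f(t-1)]\ge q\,\mathbb P(f(t-1)\le N)-N\,\mathbb P(t\text{ is risky}).\tag{1}$$

In a risky round take the least such $i$, and let $a$ be its selection. With probability at least $q\lambda^\kappa$, player $p_i$ updates and the regular users of $a$ ranked above it all delay. These users did not attempt $a$ in the previous round, since $a$ is plausible. The other players ranked above $p_i$ precede it and attempt regular arms. So $p_i$ pulls $a$.

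By Lemma 2, the expected number of risky rounds up to $T+1$ is thus at most $2NL+NL(6\log(T+1)/\gamma^2+1)/(q\lambda^\kappa)$. Summing (1) over $2\le t\le T+1$ completes the proof. ∎

**Corollary 6 (Globally ranked players).** *If the players are globally ranked, then $U(T)\le16N^2L\log T/(q^2\Delta^2)$.*

*Proof.* Number the players by rank and let each player's only regular arm be its stable arm. Lemma 5 applies with $\gamma=\Delta$ and $\kappa=0$. ∎

## 5 An Exponential Lower Bound

We now show that the exponential factor in Corollary 4 is necessary, and that a single dissenting arm invalidates Corollary 6.

**Theorem 7 (Exponential regret despite fast informed dynamics).** *There are absolute constants $c,C>0$ with the following property. Suppose that $N\ge C$ and $\lambda^{-N}\ge N^C$. Then there are two SPC markets, each with $N$ players, $N+1$ arms, Bernoulli rewards and $\Delta=\lambda^3/N^{12}$, in which*

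$$R_1(T)\ge\lambda^{-cN}\,\frac{\log T}{\Delta^2}\qquad\text{for all }T\ge\lambda^{-CN}.$$

*In the first market, all arms but one have the same ranking. The second market is $\alpha$-reducible.*

For fixed $\lambda$, taking $T=\lceil\lambda^{-CN}\rceil$ rules out every regret bound that is polynomial in $N$, $L$, $1/\Delta$ and $\log T$. Together with Corollary 4, the theorem also identifies the delay probabilities that work.

**Corollary 8 (Threshold for the delay probability).** *Let $\lambda=\lambda_N$ satisfy $1-\lambda_N\ge N^{-O(1)}$. CA-UCB has regret at most $\mathrm{poly}(N,L)\log T/\Delta^2$ on all $\alpha$-reducible markets if and only if $1-\lambda_N=O(\log N/N)$. The same holds for SPC markets.*

Throughout this section we assume the hypotheses of Theorem 7, with $C$ sufficiently large. They imply

$$q\ge1/N,\qquad N/\lambda\le\lambda^{-2N/C},\qquad\lambda^{-N}\le T^{1/C}.\tag{2}$$

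The constants $c_0,c_1$ below, and those hidden in $O(\cdot)$, do not depend on $C$.

### 5.1 The markets

Put $n=\lfloor N/60\rfloor$, $M=20n$, $m=50n$ and $\Gamma=N^2\Delta$. We call $p_1,\dots,p_n$ *scouts* and $p_{m+1},\dots,p_N$ *guards*. Write $b=a_m$ and $s=a_{N+1}$.

Arm $a_i$ is the *home* of $p_i$ and has mean $1/2$ for it. The table lists each player's *better* arms and its *decoy*. Arms with nonpositive subscripts are omitted.

| Player $p_i$ | Better arms | Decoy |
|---|---|---|
| $1\le i\le n$ | $a_{i-1},\ a_{i-2}$ | $b$, with mean $1/2-\Delta$ |
| $n<i\le M+1$ | $a_{i-1},\ a_{i-2}$ | none |
| $M+1<i<m$ | $a_{i-1}$ | none |
| $i=m$ | $a_{m-1}$ | $s$, with mean $1/2-\Gamma$ |
| $m<i\le N$ | $b$ | none |

The first better arm has mean $3/4$ and the second has mean $7/8$. A player's home, better arms and decoy are its *regular* arms. Its other arms are *stray* and have distinct means in $\{k/(4N):1\le k\le N\}$. If $b$ is stray, it receives the largest of these means. Every arm other than $b$ has at most three regular users.

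In both markets, arm $b$ ranks the scouts last:

$$p_{n+1}\succ\dots\succ p_N\succ p_1\succ\dots\succ p_n.$$

In the first market, every other arm uses the ranking $p_1\succ\dots\succ p_N$. In the second, every other arm starts from this ranking and moves its regular users to the top, preserving their order.

**Lemma 9 (Structure).** *Both markets satisfy SPC, and in the stable matching every player is at home. Both satisfy the hypotheses of Lemma 5 with $\gamma=1/4$ and $\kappa=3$. The second market is $\alpha$-reducible.*

*Proof.* The better arms of $p_i$ have subscripts below $i$, and $a_i$ ranks $p_i$ above every later player. This gives SPC.

If $p_1,\dots,p_{i-1}$ attempt regular arms, one of them can attempt $a_i$ only if it is a scout and $a_i=b$. That scout is ranked below $p_i$, so $a_i$ is plausible for $p_i$. This gives the first hypothesis of Lemma 5. The second holds for every arm other than $b$ because it has at most three regular users. It holds for $b$ because $b$ ranks all its stray users first, in their natural order.

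For the second market, list the player–arm pairs in five groups:

1. the better arms and homes of $p_1,\dots,p_{m-1}$;
2. the pairs $(p_i,b)$ with $n<i<m$;
3. the better arms and homes of $p_m,\dots,p_N$;
4. the decoys;
5. all remaining pairs.

Within each group, order the pairs by player and then by decreasing mean. This list agrees with the preferences of every player and every arm. In any submarket, the first listed pair therefore consists of mutual first choices. ∎

The rest of the proof applies to both markets.

**Proof sketch.** Suppose the scouts overestimate $b$, and $b$ falls vacant. Some scouts and guards attempt it, and a guard wins. The scouts have left their homes vacant for a moment. Players $p_1,\dots,p_M$ merge these short, scattered absences into a single long one (Lemma 11). That absence travels along $p_{M+1},\dots,p_m$ and vacates $b$ again (Lemma 12).

The merging is essential. If $b$ were vacated twice in quick succession, a scout could obtain a sample simply by delaying there. Finally, the ordinary exploration of $s$ by $p_m$ starts this cycle at least $\log T$ times in expectation (Section 5.3).

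### 5.2 A cycle in which the scouts learn nothing

A player's *lures* are its better arms, together with $b$ if it is a scout. Play is *eager* if every updating player selects a plausible lure when there is one, and its home otherwise. The choice among lures may depend on the past.

Let $x_i(t)=1$ if $p_i$ attempts its home in round $t$, and $x_i(t)=0$ otherwise. Set $x_0=x_{-1}=1$. Suppose all attempts in round $t-1$ are regular. Then an eager update by $p_i$ in round $t$ sets

$$x_i(t)=\begin{cases}x_{i-1}(t-1)\,x_{i-2}(t-1),&i\le M+1,\\ x_{i-1}(t-1),&M+1<i\le m.\end{cases}\tag{3}$$

The one exception is that a scout sets $x_i(t)=0$ if $b$ is plausible for it. To see (3), note that $a_{i-1}$ is implausible for $p_i$ exactly when $p_{i-1}$ is at home. In that case $a_{i-2}$ is implausible exactly when $p_{i-2}$ is at home.

A *launch* is a configuration of regular attempts in which all guards are at home and, for some $i_0$ with $M+n\le i_0<m$,

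$$x_1=\dots=x_{i_0}=1,\qquad x_{i_0+1}=\dots=x_m=0.$$

In a launch, $b$ is vacant.

We need a concentration bound that is uniform in $\lambda$. It is proved in Appendix B.

**Lemma 10 (Concentration).** *Let $u,u'$ be independent Bernoulli$(q)$ variables, and let $\varphi:\{0,1\}^2\to\{0,1,2\}$ satisfy $\varphi(0,0)=0$. Let $X_1,X_2,\dots$ be independent copies of $\varphi(u,u')$. For an absolute constant $c_0\in(0,1/3]$, with probability at least $1-2\lambda^{c_0n}$,*

$$|X_1+\dots+X_J-J\,\mathbb EX_1|\le(n+qJ)/1000\qquad\text{for all }J.$$

In particular, the error is at most $n/8$ when $qJ\le60n$. We apply the lemma to a bounded number of sequences. Within each sequence, the terms use disjoint fresh coins selected on the basis of the past, so they are independent and identically distributed. A finite sequence is padded with independent copies.

**Lemma 11 (Many short absences become one long absence).** *Consider binary variables $x_1,\dots,x_M$. In round 1, let $x_i=0$ exactly when $i\le n$ and $p_i$ updates. In later rounds, apply (3) at each update, without the exception. With probability $1-O(\lambda^{c_0n})$ there are rounds $\alpha<\rho$ such that:*

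- *$x_M(t)\,x_{M-1}(t)=0$ exactly when $\alpha\le t<\rho$;*
- *$x_1(t)=\dots=x_M(t)=1$ for all $t\ge\rho$;*
- *$q(\rho-\alpha)\ge n$ and $q\rho\le23n$.*

*Proof.* Extend the rule $x_i\leftarrow x_{i-1}x_{i-2}$ to all sites $i\ge1$, using independent fictitious coins beyond $M$. This does not affect the first $M$ sites. Write $u_i$ for the indicator that site $i$ updates in the round under consideration.

A *cluster* is a maximal set of zeros in which successive zeros are at distance at most two. Let $l\le r$ be its extreme sites. The only zero of the cluster that can become a one is $l$, and it does so if it updates. Each of the sites $r+1$ and $r+2$ becomes a zero if it updates.

*Survival.* Let $V(t)$ be the number of zeros and put $\theta=2\lambda/3$. Each cluster has one possible loss and at least two possible gains, and all these sites are distinct. Moreover,

$$(\lambda+q\theta)^2(\lambda+q/\theta)=\left(1+\tfrac q3-\tfrac{8q^2}9-\tfrac{4q^3}9\right)\left(1-\tfrac q2+q^2\right)\le1,$$

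since the two factors on the right are positive and sum to at most 2. So $\theta^{V(t)}$ is a supermartingale. The probability that the zeros ever die out is at most

$$\mathbb E\,\theta^{V(1)}=\big(\lambda(1+2q/3)\big)^n\le\lambda^{n/3}.$$

Assume from now on that they survive, and that the conclusion of Lemma 10 holds wherever we use it.

*Merging.* Represent a cluster by the interval $[l,r+1]$. These intervals are the maximal runs of sites $i$ with $x_ix_{i-1}=0$. In one round the interval becomes $[l+d,\,r+1+\xi]$, which may be empty, where

$$\xi=\max\{u_{r+1},2u_{r+2}\},\qquad u_l\le d\le\zeta:=u_l(2-u_{l+1}).$$

Intervals that touch or overlap then merge, and no interval splits. We have $\mathbb E\xi=q(2+\lambda)$ and $\mathbb E\zeta=q(1+\lambda)$.

Let $\Phi$ be the number of intervals plus the total length of the gaps between them. In round 1, $\Phi\le n$. A gap of length $g\ge1$ is replaced by one of length at most $\max\{g+\zeta-\xi,0\}$, where $\xi$ belongs to the interval on its left and $\zeta$ to the interval on its right. This maximum exceeds $g+\zeta-\xi$ only if $(g,\zeta,\xi)=(1,0,2)$. The excess is then one, and the two intervals merge. Hence $\Phi$ increases by at most the sum of $\zeta-\xi$ over all gaps.

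Suppose there are at least two clusters in each of the rounds $1,\dots,t$. Then $J\ge t$ terms $\zeta-\xi$ have accumulated. Applying Lemma 10 separately to the $\xi$'s and the $\zeta$'s gives

$$0\le\Phi(t+1)\le n-qJ+(n+qJ)/500.$$

So the first round $t_1$ with a single cluster satisfies $qt_1\le2n$. In each round the rightmost zero advances by at most the $\xi$ of the last cluster, whose mean is at most $3q$. By Lemma 10, no zero passes site $8n$ by round $t_1$.

*Widening.* After $t_1$ there is one interval, and both its ends are nondecreasing. Let $\alpha$ be the first round with $r+1\ge M$ and $\rho$ the first with $l>M$. Put $D=M-r(t_1)\in[12n,20n]$. Applying Lemma 10 to $u_l$, $\xi$ and $\zeta$ gives, respectively,

$$q(\rho-t_1)\le M+\frac n8+1,\qquad q(\alpha-t_1)\le\frac{D+n/8}{2+\lambda}+1,\qquad q(\rho-t_1)\ge\frac{D-n/8}{1+\lambda}.$$

Thus $q\rho\le23n$ and $q(\rho-\alpha)\ge D/6-n/4-1\ge n$. The interval contains $M$ exactly in the rounds $\alpha\le t<\rho$, and lies beyond $M$ afterwards. ∎

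**Lemma 12 (One cycle).** *There is an absolute constant $c_1\in(0,1)$ such that the following holds. Suppose round 0 is a launch and play is eager. With probability at least $1-\lambda^{c_1N}$, another launch occurs within $54n/q$ rounds and no scout pulls $b$ in the meantime.*

*Proof.* We first analyze the variables $x_1,\dots,x_m$ obtained by applying the exception to (3) in round 1 only. We then check that they describe the actual play.

Assume the conclusion of Lemma 11. The players $p_{M+1},\dots,p_m$ form a line in which each copies its predecessor. The input at position $M$ is $x_Mx_{M-1}$, which is zero exactly during $[\alpha,\rho)$.

A *walker* moves from position $i$ to $i+1$ when $p_{i+1}$ updates, with fictitious coins beyond $m$. Start a walker $W_0$ at $i_0$ in round 0, a walker $W_1$ at $M$ in round $\alpha$, and a walker $W_2$ at $M$ in round $\rho$. Each has independent Bernoulli$(q)$ increments. By Lemma 10 we may assume that, once they have started and while $qt\le60n$,

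$$W_0(t)\ge M+qt+\tfrac78n,\qquad|W_1(t)-M-q(t-\alpha)|\le\tfrac n8,\qquad|W_2(t)-M-q(t-\rho)|\le\tfrac n8.$$

Since $q(\rho-\alpha)\ge n$, the walkers never meet. Only a player immediately after a walker disagrees with its predecessor. By induction on $t$, for $M<i\le m$,

$$x_i(t)=1\iff i\le W_2(t)\ \text{ or }\ W_1(t)<i\le W_0(t),$$

where a walker that has not started is placed at $M-1$.

Let $\tau$ be the round in which $W_1$ reaches $m$. Then $29.8n<q\tau\le54n$. In particular $\tau>\rho$ and $M+n\le W_2(\tau)<m$. Player $p_m$ returns to $b$ when $W_0$ reaches $m$, which happens by round $29.2n/q$. It remains there through round $\tau-1$.

We require two more events. The first is that some guard updates in round 1. The second is that every guard updates in some round $t$ with $29.3n\le qt\le29.7n$. They fail with total probability at most $\lambda^n+N\lambda^{n/3}$.

By the first event, a guard attempts $b$ in round 1. Until $p_m$ returns, the highest-ranked guard attempting $b$ pulls it and attempts it again in the next round. Hence $b$ is pulled by a guard or by $p_m$ in every round $1,\dots,\tau-1$. By induction, $b$ is implausible for the scouts in rounds $2,\dots,\tau$. So the variables we analyzed are the actual ones, and no scout pulls $b$.

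By the second event, every guard goes home while $p_m$ holds $b$, and stays home through round $\tau$. Thus round $\tau$ is a launch. The total failure probability is $O(N\lambda^{c_0n})$, which by (2) is at most $\lambda^{c_1N}$ with $c_1=c_0/100$. ∎

Set $Z=\lfloor q\lambda^{-c_1N}/4\rfloor$. An *episode* is a sequence of $Z$ consecutive cycles as in Lemma 12 during which $p_1$ loses at least $qZ/2$ conflicts. By (2), an episode lasts at most $T^{1/8}$ rounds.

Under eager play from a launch, one of the first $Z$ cycles fails with probability at most $q/4$. Player $p_1$ loses a conflict whenever it updates in the first round of a successful cycle, and these updates are independent Bernoulli$(q)$ variables. By Chebyshev's inequality, fewer than $qZ/2$ of them occur with probability at most $4/(qZ)\le q/4$. Therefore

$$\mathbb P(\text{eager play from a launch completes an episode})\ge1-q/2.\tag{4}$$

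### 5.3 Exploration starts the cycle repeatedly

It remains to show that CA-UCB, run from its usual initialization, often reaches a launch while the scouts overestimate $b$.

For a player and its decoy, define the *threshold* after $j$ pulls by

$$z_j=\sqrt j\,\big(1/2-\hat\mu(j)\big),\qquad z_0=-\infty.$$

The index of the decoy equals $1/2+(\psi(t)-z_j)/\sqrt j$. It therefore exceeds $1/2$ exactly when $\psi(t)$ has passed the current threshold.

Put $\Psi=\psi(T)$, $\eta=\Gamma/(5\Psi)$ and $v_k=0.8\Psi+40k\eta$. Define the *windows*

$$I_k=\{t:v_k\le\psi(t)<v_{k+1}\},\qquad0\le k<K:=\lfloor\Psi^2/(80\Gamma)\rfloor.$$

They lie in $[T^{0.64},T^{0.81}]$. In this range, by (2), $\psi$ needs at least $\sqrt T$ rounds to increase by $\eta/10$.

Let $\mathcal G$ be the event that all of the following hold:

- at most $T^{1/8}$ rounds up to $T$ are unstable;
- up to round $T$, player $p_m$ never delays for more than $T^{1/8}$ consecutive rounds;
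- $|z_j-\gamma\sqrt j|\le\Psi/10$ for all $1\le j\le T$ and every decoy, where $1/2-\gamma$ is the decoy's mean.

**Lemma 13 (Thresholds).** *We have $\mathbb P(\mathcal G^c)\le q^2/16$. On $\mathcal G$ the following hold.*

*(a) One pull increases $\max\{z_j,\Psi/2\}$ by at most $10\eta$ for $p_m$, and by at most $10\eta/N^2$ for a scout.*

*(b) If $p_m$ has threshold $z_j\le\Psi$, a zero reward increases it by at least $\eta$.*

*(c) Let $t$ be a non-deviant round in a window. Every better arm has a larger index than the player's home. A decoy with current threshold $z$ has a larger index than the home if $\psi(t)\ge z+\eta/10$, and a smaller one if $\psi(t)<z$.*

*Proof.* Corollary 4 and (2) give $U(T)\le T^{0.01}$, so the first condition of $\mathcal G$ fails with probability at most $T^{-0.1}$. The second fails with probability at most $T\exp(-T^{1/8}/N)$. For the third, apply Hoeffding's maximal inequality on each dyadic range of $j$. The failure probability is at most $2N(1+\log_2T)e^{-\Psi^2/100}$. The sum of these bounds is at most $T^{-0.01}\le q^2/16$.

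Write $z_j=(j/2-S_j)/\sqrt j$, where $S_j\in[0,j]$ is the sum of the rewards. Replacing the denominator by $\sqrt{j+1}$ changes this by at most $1/(4\sqrt{j+1})$. So a unit reward decreases the threshold, and a zero reward increases it by between $1/(4\sqrt{j+1})$ and $3/(4\sqrt{j+1})$. On $\mathcal G$, the inequality $z_{j+1}\ge\Psi/2$ implies $\sqrt{j+1}\ge0.4\Psi/\gamma$, and $z_j\le\Psi$ implies $\sqrt j\le1.1\Psi/\gamma$. This proves (a) and (b).

For (c), each player has pulled its home at least $\sqrt T$ times. The index of the home thus lies in $[1/2,\ 1/2+2\Psi T^{-1/4}]$, while a better arm has index at least $3/4$. If $\psi(t)<z$, the decoy's index is below $1/2$. If $\psi(t)\ge z+\eta/10$, it is at least $1/2+\eta\Delta/(11\Psi)$, which exceeds $1/2+2\Psi T^{-1/4}$ by (2). ∎

We next discard the windows affected by stray attempts or long delays.

A round is *bad* if it is round 1, is deviant, or contains a stray attempt. A *run* of a player begins with an update, or in round 1, and ends just before its next update. A pull of a decoy is *tainted* in either of two cases:

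- its run began in a bad round or immediately after one;
- it is made by a scout at least $3N$ rounds after its run began.

If a pull is not tainted, then at the start of its run the player's home was plausible and had index at least $1/2$. Hence

$$\text{if the run of an untainted pull began in round }t'\text{ with threshold }z,\text{ then }z\le\psi(t').\tag{5}$$

Window $I_k$ is *spoiled* if it contains a bad round, or if some tainted pull up to round $T$ leaves the corresponding threshold in $[v_k,v_{k+1})$.

**Lemma 14 (Few spoiled windows).** *The expected number of spoiled windows is $O(N^7\lambda^{-3}\log T)$.*

*Proof.* Each bad round or tainted pull spoils at most one window. By Lemmas 2, 5 and 9 and the bound $q\ge1/N$, the expected number of bad rounds up to $T$ is $O(N^5\lambda^{-3}\log T)$. At most $2N$ runs begin in or immediately after a given bad round, and each has expected length $1/q\le N$. This accounts for the first kind of tainted pull.

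Any other tainted pull belongs to a run that began with a mistake in a non-deviant round. Such a run contains at most $\lambda^{3N}/q$ tainted pulls in expectation. By Lemma 2(c) and (2), these contribute $O(\log T)$ in total. ∎

**Proof of Theorem 7.** Fix $k<K$ and consider the thresholds of $p_m$ for $s$. Choose $j$ so that $z_{j-1}$ is the first threshold that is at least $v_k$. Let $\pi$ and $\sigma$ be the rounds in which $p_m$ pulls $s$ for the $j$th and $(j+1)$st times.

If round $\sigma$ is a launch, define an auxiliary process from there using the same coins. It copies CA-UCB for as long as the selections of CA-UCB are eager, and afterwards follows a fixed eager rule. Let $\mathcal A_k$ be the event that

1. the $j$th and $(j+1)$st rewards of $s$ for $p_m$ are both zero;
2. $p_m$ updates in round $\pi+1$;
3. $p_m$ updates in round $\sigma+1$ and, if round $\sigma$ is a launch, the auxiliary process completes an episode.

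A requirement concerning an infinite $\pi$ or $\sigma$ counts as satisfied. The first requirement has probability at least $1/4$. Given all reward sequences, $\pi$ and $\sigma$ are stopping times with $\sigma\ge\pi+1$. So (4) gives

$$\mathbb P(\mathcal A_k)\ge\tfrac14\cdot q\cdot\tfrac q2=q^2/8.$$

Suppose that $\mathcal A_k\cap\mathcal G$ holds and that $I_k$ is not spoiled. We show that CA-UCB completes an episode inside $I_k$. Put $y=z_j$. By Lemma 13,

$$v_k+\eta\le y\le v_k+20\eta,\qquad\max_{i<j}z_i\le y-\eta,\qquad y+\eta\le z_{j+1}\le y+10\eta.$$

*Timing of the two pulls.* We claim that $\psi(\pi)<y-0.7\eta$. Otherwise, by Lemma 13(c), player $p_m$ has a larger index for $s$ than for $b$ in all rounds with $y-0.9\eta\le\psi(t)\le y-0.8\eta$. On $\mathcal G$ these include $T^{1/4}$ consecutive stable rounds, and $p_m$ updates in one of them other than the first. Arm $s$ is then plausible, so $p_m$ leaves $b$. This contradicts stability. The same argument gives $\psi(\sigma)<y+0.3\eta$.

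The pull in round $\sigma$ leaves the threshold in $[v_k,v_{k+1})$, so it is not tainted. Its run began after $\pi$, because $p_m$ updates in round $\pi+1$. By (5),

$$y\le\psi(\sigma)<y+0.3\eta.$$

*Round $\sigma$ is a launch.* On $\mathcal G$ there is a stable round $t_0$ with $y-0.7\eta\le\psi(t_0)\le y-0.6\eta$, and then $\pi<t_0<\sigma$. After a stable round, the only plausible regular arms are the homes and, for $p_m$, the arm $s$. The window contains no stray attempt, so any attempt of $s$ by $p_m$ succeeds. The market therefore remains stable through round $\sigma-1$. In round $\sigma$ only $p_m$ moves, which gives a launch with $i_0=m-1$.

*Every scout overestimates $b$.* Suppose that a scout's threshold exceeds $y-0.1\eta$ after round $\sigma$. Consider the first pull that took it above this value. That pull occurred before $t_0$. By Lemma 13(a) it left the threshold in $[v_k,v_{k+1})$, so it is not tainted.

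By (5), its run began with threshold at most $\psi(t_0)\le y-0.6\eta$. The pull is among the first $3N$ of that run. So it left the threshold at most $y-0.6\eta+30\eta/N<y-0.1\eta$, a contradiction.

*Play is eager.* Consider the rounds after $\sigma$ for as long as $\psi(t)<y+\eta$ and no scout has pulled $b$. By Lemma 13(c), every lure has a larger index than the player's home. Player $p_m$ updates in round $\sigma+1$, and its index for $s$ is below that for its home, so it leaves $s$ and does not return. There are no stray attempts, so all homes are plausible.

Hence every selection is eager, and CA-UCB agrees with the auxiliary process. That process completes an episode within $T^{1/8}$ rounds, during which no scout pulls $b$ and $\psi$ stays below $y+\eta$. So CA-UCB completes the episode inside $I_k$.

*Summing over windows.* Since $\Gamma=\lambda^3/N^{10}$, we have $Kq^2=\Omega(N^8\lambda^{-3}\log T)$. By Lemmas 13 and 14, the expected number of windows containing an episode is at least

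$$K\left(\frac{q^2}8-\frac{q^2}{16}\right)-O(N^7\lambda^{-3}\log T)\ge\log T.$$

The stable arm of $p_1$ is its best arm. So no round contributes negatively to its regret, and each lost conflict contributes $1/2$. Using (2) once more,

$$R_1(T)\ge\frac{qZ}4\log T\ge\lambda^{-c_1N/2}\,\frac{\log T}{\Delta^2}.$$

This proves the theorem with $c=c_1/2$. ∎

## 6 Related Work

Stable regret was introduced by Liu, Mania and Jordan (2020). The closest precursor of our construction is the two-player example of Liu et al. (2021, Section 3). There, with $\lambda=0$, a player loses every conflict on an unexplored arm and keeps an infinite index for it. Kong, Yin and Li (2022) give a similar example for Thompson sampling. Both papers use random delays to break the loop. Theorem 7 shows that, in a large market, a loop of this kind can withstand the delays for an exponentially long time.

Exponential lower bounds for matching dynamics under known preferences were proved by Ackermann et al. (2011), Hoffman, Moeller and Paturi (2013), and Rudov (2024). Such arguments cannot yield Theorem 7, because our markets have $H\le N/q$. The line of players in Lemma 12 carries a vacancy chain in the sense of Blum, Roth and Rothblum (1997). The cluster argument in Lemma 11 is modeled on standard arguments for the biased voter model (see Bramson and Griffeath, 1981).

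Other algorithms have been designed for the classes we consider. Basu, Sankararaman and Sankararaman (2021) give a phased algorithm for a class containing SPC markets. Maheshwari, Mazumdar and Sastry (2022) obtain logarithmic regret in $\alpha$-reducible markets without coordination, with a constant that depends on the market's structure. Mirfakhar et al. (2026) obtain polynomial bounds for a coordination-free algorithm in $\alpha$-reducible markets. In their model, interviews supply samples regardless of who wins a conflict, which excludes the mechanism used here.

In general markets, algorithms that coordinate their exploration achieve polynomial dependence on the market size (Zhang, Wang and Fang, 2022; Kong and Li, 2023; Chen, Gao and Zhang, 2026). Our lower bound thus separates CA-UCB from these methods by an exponential factor.

## 7 Discussion

**Two sources of exponential regret.** Theorem 3 has one factor, $H$, for coordination and another, $\lambda^{1-N}$, for obtaining feedback. The second comes from the seemingly wasteful step of asking all other players to delay at once. Theorem 7 shows that this step loses only a constant factor in the exponent.

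**Choosing the delay probability.** In globally ranked markets every constant $\lambda$ gives polynomial regret. With one dissenting arm, no constant $\lambda\in(0,1)$ does. On $\alpha$-reducible and SPC markets, players must repeat their action in almost every round to obtain a polynomial guarantee. The choice $\lambda=1-1/N$ gives regret $O(N^3L\log T/\Delta^2)$.

**Limitations and open questions.** The lower bound is a worst-case statement for large markets and exponentially long horizons, and we have not optimized its constants. It makes no prediction about small random markets. Two questions remain.

1. *Shared player preferences.* Markets in which all players rank the arms alike are $\alpha$-reducible, but our guards and scouts rank the arms differently. Does a constant $\lambda$ give polynomial regret in this smaller class?
2. *The exact exponent.* What is the largest constant $c$ for which Theorem 7 holds?

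## Appendix A. Proof of Lemma 2

Parts (a) and (b) follow Auer, Cesa-Bianchi and Fischer (2002). By Hoeffding's inequality, round $t\ge2$ is deviant with probability at most $2NLte^{-2\psi(t)^2}=2NL/t^2$. Summing over $t$ gives (a).

In a non-deviant round, the index of an arm with mean $\mu$ and $j\ge1$ pulls lies in $[\mu,\ \mu+2\psi(t)/\sqrt j]$. A $\gamma$-mistake therefore selects an arm with $j\le6\log T/\gamma^2$. Each pull increases $j$, which gives (b).

For (c), condition on the reward sequences and the past. This determines each player's selection on updating. The selected arm is plausible, so the player pulls it if all other players delay. That event has probability $\lambda^{N-1}$ and is independent of the player's own coin. Now apply (b) with $\gamma=\Delta$. ∎

## Appendix B. Proof of Lemma 10

Put $\delta=1/1000$ and $Y=X_1-\mathbb EX_1$. Suppose $\theta>0$ satisfies

$$\mathbb E\,e^{\pm\theta Y}\le e^{\theta\delta q}.\tag{6}$$

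Then $\exp\big(\pm\theta\sum_{i\le J}(X_i-\mathbb EX_1)-\theta\delta qJ\big)$ is a supermartingale for either sign. By the maximal inequality, the conclusion of the lemma fails with probability at most $2e^{-\theta\delta n}$.

For small $\lambda$, take $\theta=\tfrac14\log(1/\lambda)$. We have $X_1=\varphi(1,1)$ with probability at least $1-2\lambda$, and in that case $|Y|\le4\lambda$. Always $|Y|\le2$. So the left side of (6) is at most $e^{4\lambda\theta}+2\sqrt\lambda$, which tends to 1 as $\lambda\to0$, while the right side tends to infinity. Thus (6) holds for $\lambda$ below an absolute constant $\lambda_0$, and the failure probability is at most $2\lambda^{\delta n/4}$.

For $\lambda\ge\lambda_0$, take $\theta=\delta/8$. Since $\mathbb EY^2\le8q$ and $|\theta Y|\le1$, the left side of (6) is at most $1+8q\theta^2\le e^{\theta\delta q}$. The failure probability is at most $2e^{-\delta^2n/8}$.

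Both bounds are at most $2\lambda^{c_0n}$ with $c_0=\min\{\delta/4,\ \delta^2/(8\log(1/\lambda_0))\}$. ∎
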